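# DUAL-PPR: Scaling Indexed Personalized PageRank Estimation to Small Thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the estimation of a Personalized PageRank value $\pi_s(t)$ to within $\epsilon\max\{\pi_s(t),\delta\}$ in a directed graph with $n$ nodes and $m$ edges. For constant $\epsilon$ and teleport probability, FAST-PPR takes $\tilde O(\sqrt{m/(n\delta)})$ time on average. With an index of size $S$, it takes $\tilde O(m/(S\delta))$ time in the worst case.

We show that a large enough index makes the exponent of $1/\delta$ arbitrarily small. For every fixed $k$ and every $m\le S\le nm$, we build in polynomial time an index of size $\tilde O(S)$ with worst-case query time
$$\tilde O\Big(\epsilon^{-2}\,(nm/S)^k\,\big(1+m/(S\delta)\big)^{1/2^k}\Big).$$
Queries are randomized, and $\tilde O$ hides powers of $\log(n/(\epsilon\delta))$. This improves the earlier trade-off when $S$ is polynomially larger than $n^2m\delta$. In particular, if $m=n^{1+o(1)}$, every inverse-polynomial threshold admits query time $n^\tau$ with truly subquadratic storage, for any fixed $\tau>0$.

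We give two variants, both storing an index alongside the graph. The first has size $\tilde O(n^{5/4}m^{1/4})$ and query time $\tilde O(\epsilon^{-2}\sqrt{nm})$. The second uses a matrix data structure of Alman and Vassilevska Williams. For fixed $\epsilon$, it needs no threshold and has size $O(n^{2-c_0})$ and query time $O(m/n^{c_0})$, for a small absolute constant $c_0>0$.

## 1 Introduction

Personalized PageRank (PPR) scores a node $t$ from the viewpoint of a node $s$. The score $\pi_s(t)$ is the probability that a short random walk from $s$ ends at $t$. Ranking a list of candidates for one user requires a few such scores, each with small relative error.

Lofgren, Banerjee, Goel and Seshadhri [1] introduced FAST-PPR for scores above a threshold $\delta$. Their guarantee has two forms. Without preprocessing, the average running time is $\tilde O(\sqrt{d/\delta})$, where $d=m/n$. With precomputed frontiers of total size $S$, the worst-case time is $\tilde O(m/(S\delta))$. For example, storage $m/\sqrt\delta$ gives time $1/\sqrt\delta$.

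The first form is now known to be essentially optimal for adjacency-list algorithms [3]. Both forms deteriorate quickly as $\delta$ falls. On a sparse graph with $\delta=n^{-2}$, time $1/\sqrt\delta$ suffices to read the graph, and storage $m/\sqrt\delta$ suffices to tabulate every answer. Yet a score can decay exponentially with the distance from $s$ to $t$, so small scores arise naturally. This leads to the following question:

> *Can an index much smaller than the table of all scores answer every pair in sublinear time, even when $\delta$ is very small?*

### 1.1 Our Contributions

We develop DUAL-PPR, a forward search that is pruned by a second estimation problem on the reversed graph. The second problem is solved recursively in the same way. In this summary, $\epsilon$ and the teleport probability are constants.

- **Any power of $1/\delta$.** With storage $\tilde O(S)$, where $m\le S\le nm$, each level of recursion takes the square root of the term $m/(S\delta)$. Each level costs a factor $nm/S$ (Theorem 1 and Corollary 1). For graphs with $m=O(n)$, this gives the following worst-case times, up to logarithmic factors.

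| Threshold | Storage | Earlier bound $\min\{m,\,m/(S\delta)\}$ | DUAL-PPR |
|---|---|---|---|
| $n^{-1.5}$ | $n^{1.75}$ | $n^{0.75}$ | $n^{0.625}$ ($k=1$) |
| $n^{-1.8}$ | $n^{1.9}$ | $n^{0.9}$ | $n^{0.413}$ ($k=3$) |
| $n^{-10}$ | $n^{1.99}$ | $n$ | $n^{0.108}$ ($k=9$) |

- **Popular targets with near-linear storage.** An index of size $\tilde O(m)$ answers a target of global PageRank $\pi(t)$ in time $\tilde O(\pi(t)^{-k}\delta^{-1/2^k})$ (Corollary 3). For very popular targets this helps even at $\delta=1/n$.

- **Dense graphs and no threshold.** An index of size $\tilde O(n^{5/4}m^{1/4})$, kept alongside the graph, gives query time $\tilde O(m/\sqrt d)$ with only polylogarithmic dependence on $1/\delta$ (Theorem 2). Using [13], we obtain small polynomial savings over storage $n^2$ and time $m$ on every graph, even for $\delta=0$ (Theorem 3).

All these results require preprocessing, which takes polynomial but not near-linear time. For $\delta\ge1/m$, Corollary 1 gives no improvement at subquadratic storage. We do not prove matching lower bounds or report experiments.

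## 2 Preliminaries

Let $G=(V,E)$ be a directed graph with $n\ge2$ nodes, no parallel edges, and all out-degrees at least one. Let $W$ be its random-walk matrix and $\alpha\in(0,1/2]$ the teleport probability. Then
$$\pi_s(t)=\sum_{j\ge0}\alpha(1-\alpha)^jW^j(s,t),\qquad \pi(t)=\frac1n\sum_s\pi_s(t).$$
For $\epsilon\in(0,1/2]$ and $\delta\in(0,1]$, an algorithm *answers* the pair $(s,t)$ if, with probability at least $0.9$, it returns $\hat\pi$ with
$$|\hat\pi-\pi_s(t)|\le\epsilon\max\{\pi_s(t),\delta\}.$$
The median of $O(\log(1/p))$ runs fails with probability at most $p$.

Put $\Lambda=\alpha^{-1}\log_2(2n/(\epsilon\delta))$. The notation $\tilde O$ hides a fixed power of $\Lambda$. In Section 3, that power and the hidden constant depend on the fixed recursion depth $k$.

Arithmetic has unit cost and storage is counted in words. The indexes hold only short integers and rounded floating-point numbers, and our analysis includes this rounding.

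### 2.1 Existing Approaches for PPR Estimation

Monte Carlo sampling needs about $1/\delta$ walks, and power iteration takes $\tilde O(m)$ time. FAST-PPR [1] works backward from $t$ down to a reverse threshold $\epsilon_r$ and then samples about $\epsilon_r/\delta$ walks from $s$. BiPPR [2] simplifies this scheme and improves its dependence on $\epsilon$.

For constant $\alpha$ and $\epsilon$, Bertram, Jensen, Thorup, Wang and Yan [3] determine the complexity without preprocessing. It is $\tilde\Theta(\min\{m,1/\delta\})$ in the worst case and $\tilde\Theta(\min\{m,\sqrt{d/\delta},1/\delta\})$ on average over targets. In the average-case bound, the last term becomes $\delta^{-2/3}$ if both adjacency tests and sorted in-neighbor lists are available. The same authors study instance optimality in [4]. These lower bounds, like the one in [1], do not apply once an index is allowed.

Storing every backward search takes $\tilde O(m/\epsilon_r)$ space, which gives the trade-off $m/(S\delta)$ of [1]. Precomputation is developed further in [5] and in HubPPR [6]. We know of no published PPR index for sparse directed graphs with truly subquadratic size and truly sublinear query time at every inverse-polynomial threshold.

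### 2.2 Intuition for our approach

Write $h(v)$ for the score of $v$ toward a fixed target. Suppose that a node $z$ has a small score and that walks from $z$ often visit $v$. Then $v$ has a small score too, so a search arriving at $v$ can be subsampled heavily.

We show that about $m/y$ such nodes $z$, called *hubs*, reduce the search from every source to about $y$ nodes. Their combined evidence is a function $f$ with $h\le1/f$ outside a small stored set. We cannot afford to store $f$. However, $f$ is itself a score function for the time-reversed walk.

Suppose all values of $h$ above $R\delta$ are stored, so that plain sampling costs about $R$. Stop the search wherever $h$ exceeds $\theta=\sqrt R\,\delta$. To do so, we must estimate $h$ between $\theta$ and $R\delta$. To prune, we must estimate $f$ only between $1/\theta$ and $1/\delta$. Both ranges have ratio $\sqrt R$, so the query time satisfies
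$$T(R)=\tilde O(y)\cdot T(\sqrt R).$$

Several ingredients have earlier sources. Pruning with a node known not to reach the target is used in reachability indexes such as O'Reach [7]. Greedy selection of certificates recalls Larsen and Williams [8], and our logarithmic progress measure is a diagonal analogue of the one in online row sampling [9]. Unbiased subsampling of propagated mass is the classical Russian roulette method, used for PPR in [10]. Our last step, from crude to accurate estimates, follows the principle of Sinclair and Jerrum [11].

### 2.3 Additional Definitions

**Definition 1 (Network and potential).** A *network* is a directed acyclic graph on a set $U$ with nonnegative arc weights $Q(u,v)$ and row sums at most one. Let $\ell$ bound the number of vertices on a path, and put $K=\sum_{j<\ell}Q^j$. A *potential* is a vector $h=Kb$ with $b\ge0$. We call $b$ its *charge*.

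We write $\deg(v)$ for the out-degree of $v$ in the network. Since $h=b+Qh$, we have $Q^jh\le h$ for all $j$. Therefore
$$\sum_vK(s,v)\le\ell,\qquad \sum_vK(s,v)h(v)\le\ell\,h(s).\tag{1}$$
For a potential $h$ with threshold $\delta$, we write $H(v)=\max\{h(v),\delta\}$. The threshold of a potential may be any positive number.

**Definition 2 (Binary network and dual).** A *binary network* has in- and out-degrees at most two and carries a vector $\mu\ge\mathbf1$ with $\mu^TQ\le\mu^T$. Its *dual* has the same $\mu$ and the reversed arcs, with weights
$$Q^*(v,u)=\mu(u)Q(u,v)/\mu(v).$$

The inequality $\mu^TQ\le\mu^T$ says that $Q^*$ has row sums at most one. The row-sum bound on $Q$ says that $\mu^TQ^*\le\mu^T$. Hence the dual is a binary network, its own dual is the original network, and
$$K^*(v,u)=\mu(u)K(u,v)/\mu(v).\tag{2}$$

To express PPR in these terms, put $L=\lceil\alpha^{-1}\ln(2/(\epsilon\delta))\rceil$. The *layered network* has vertices $(u,j)$ for $u\in V$ and $0\le j\le L$, and a sink $\bar u$ for each $u\in V$. Each $(u,j)$ has an arc of weight $\alpha$ to $\bar u$. For $j<L$ and $(u,v)\in E$, it also has an arc of weight $(1-\alpha)/d^{out}(u)$ to $(v,j+1)$.

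Identify a source $s$ with $(s,0)$. Let $h_t=K\mathbf e_{\bar t}$, the probability of ending at $\bar t$. Then
$$\sum_th_t(v)\le1,\qquad 0\le\pi_s(t)-h_t(s)\le(1-\alpha)^{L+1}\le\epsilon\delta/2.\tag{3}$$
It therefore suffices to estimate $h_t(s)$ to within $(\epsilon/2)\max\{h_t(s),\delta\}$.

**Lemma 1.** There is a binary network containing the sources and sinks and satisfying (3), with $\ell=\tilde O(1)$ and $|U|\le\sum_v\mu(v)=\tilde O(m)$.

*Proof.* For $j<L$, replace the arcs from $(u,j)$ to the next layer by one arc of weight $1-\alpha$ into a balanced binary out-tree with one leaf per edge. A tree arc has weight equal to the fraction of its tail's leaves that lie below its head. Each leaf continues to its destination with weight one.

Next, collect the arcs entering each original vertex through a balanced binary in-tree with unit weights. Neither step changes the probabilities of ending at the sinks. We now have $|U|=O(mL)$ and $\ell=O(L\log(nL))$.

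In topological order, set $\mu(v)=\max\{1,\lceil\sum_u\mu(u)Q(u,v)\rceil\}$. Then $\mu^TQ\le\mu^T\le\mathbf1^T+\mu^TQ$. Iterating the second inequality gives $\mu^T\le\mathbf1^TK$. By (1), $\sum_v\mu(v)\le\ell|U|$. ∎

### 2.4 A Guided Estimator

**Definition 3 (Guide).** A *guide with error $\eta$* for $h=Kb$ gives each vertex $v$ one of two labels:

- *stop*, with a value $g(v)$ satisfying $|g(v)-h(v)|\le\eta h(v)$;
- *pass*, with a weight $w(v)>0$ satisfying $w(v)h(v)\le1$.

Every vertex with $b(v)>0$ must be a stop vertex. The *width* of the guide at $s$ is
$$\operatorname{wd}(s)=\sum_{v\text{ pass}}\deg(v)\min\Big\{1,\frac{K(s,v)}{H(s)\,w(v)}\Big\}.$$

The procedure WALK$(s,\kappa)$, for $\kappa>0$, starts with mass $x(s)=1$, no mass elsewhere, and $X=0$. It processes the vertices of positive mass in topological order, calling the guide once at each.

- At a stop vertex $v$, it adds $x(v)g(v)$ to $X$.
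- At a pass vertex $v$, it sets $p_v=\min\{1,x(v)/(\kappa w(v))\}$. With probability $p_v$, it scans the out-arcs $(v,u)$ and adds $x(v)Q(v,u)/p_v$ to each $x(u)$. Otherwise it discards the mass.

It then returns $X$.

**Proposition 1.** For a guide with error $\eta\le1/4$,
$$|\mathbb EX-h(s)|\le\eta h(s),\qquad \operatorname{Var}X\le2\kappa\ell\,h(s).$$
The expected number of scanned arcs is at most $\max\{1,H(s)/\kappa\}\operatorname{wd}(s)$.

*Proof.* Define $h'=g$ at stop vertices and $h'(v)=\sum_uQ(v,u)h'(u)$ at pass vertices. The charge vanishes at pass vertices, so induction in reverse topological order gives $|h'-h|\le\eta h$.

Let $x(v)$ denote the mass at $v$ when its turn comes. Forward induction gives $\mathbb Ex(v)\le K(s,v)$.

The quantity $X+\sum_{v\text{ unprocessed}}x(v)h'(v)$, evaluated with the current masses, is a martingale. It starts at $h'(s)$ and ends at the output, which proves the claim about the mean.

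The martingale changes only at pass vertices with $p_v<1$. At such a vertex its conditional variance is at most
$$\frac{x(v)^2h'(v)^2}{p_v}=\kappa\,x(v)\,w(v)h'(v)^2\le2\kappa\,x(v)h(v).$$
Taking expectations, summing over $v$ and applying (1) bounds the variance.

Finally, the arcs of a pass vertex $v$ are scanned with probability $\mathbb Ep_v\le\min\{1,K(s,v)/(\kappa w(v))\}$. Multiplying by $\deg(v)$ and summing gives the last claim. ∎

The right value of $\kappa$ depends on the unknown $H(s)$. Trying geometrically decreasing guesses gives the next lemma, proved in Appendix A.

**Lemma 2 (ESTIMATE).** Suppose we are given a guide with error $\eta\le1/4$, bounds $A\ge H(s)$ and $\omega\ge\max\{1,\operatorname{wd}(s)\}$, and parameters $\gamma\in(0,1/4]$ and $p\in(0,1/2]$. There is a procedure ESTIMATE that returns $\hat h\ge0$ such that, with probability at least $1-p$,
$$|\hat h-h(s)|\le(\eta+\gamma)H(s).$$
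Let $J=2+\log_2(A/\delta)$. The procedure makes $O(\omega\ell\gamma^{-2}J\log(J/p))$ guide calls and spends $O(\log|U|)$ further time per call. This cost bound holds even if the guide is invalid.

## 3 The DUAL-PPR Algorithm

The algorithm has the following input-output behavior.

- **Preprocessing inputs:** the graph, the parameters $\alpha,\epsilon,\delta$, a depth $k$, a storage budget $S$, and a distribution $q$ that divides the budget among the targets.
- **Query input and output:** a pair $(s,t)$, and an estimate of $\pi_s(t)$.

**Theorem 1.** Fix an integer $k\ge0$. Let $S\ge m$, and let $q$ be a probability distribution on $V$ with $q(t)>0$ for all $t$. An index of size $\tilde O(S)$ can be built deterministically, in time polynomial in $n$ and $\Lambda$, that answers every pair $(s,t)$ in worst-case time
$$\tilde O\left(\frac1{\epsilon^2}\Big(1+\frac m{S\,q(t)}\Big)^{k}\Big(1+\frac m{S\delta}\Big)^{1/2^k}\right).$$

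We first explain how hubs are chosen. Take any network, a potential $h$ with threshold $\delta$, a number $\theta\ge\delta$, and any vector $\mu\ge\mathbf1$ with sum $M$. For a multiset $Z$ of vertices, define
$$\nu_Z(v)=\sum_{z\in Z}\frac{K(z,v)}{H(z)},\qquad
\omega_Z(s)=\sum_v\mu(v)\min\Big\{1,\frac{K(s,v)}{H(s)\,\big(\nu_Z(v)+\mu(v)/\theta\big)}\Big\}.$$
By (1),
$$\sum_v\nu_Z(v)\le\ell|Z|/\delta,\qquad \sum_v\nu_Z(v)h(v)\le\ell|Z|.\tag{4}$$

**Lemma 3 (Hubs).** For every $y\ge1$ and $\mathcal P\subseteq U$, there is a multiset $Z$ of elements of $\mathcal P$ with
$$|Z|\le\frac{2M}y\log_2\frac{2\ell\theta}\delta\qquad\text{and}\qquad\omega_Z(s)\le y\quad\text{for all }s\in\mathcal P.$$

*Proof.* Start with $Z$ empty. While some $s\in\mathcal P$ has $\omega_Z(s)>y$, add a copy of $s$ to $Z$. Track
$$\Phi=\sum_v\mu(v)\log_2\big(1+\theta\nu_Z(v)/\mu(v)\big).$$
Let $a_v$ be the fraction appearing in $\omega_Z(s)$. Adding $s$ raises $\Phi$ by
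$$\sum_v\mu(v)\log_2(1+a_v)\ge\sum_v\mu(v)\min\{1,a_v\}>y.$$
Concavity of the logarithm and (4) therefore give, at every stage,
$$y|Z|\le\Phi\le M\log_2\big(1+C|Z|/M\big),\qquad C=\ell\theta/\delta\ge1.$$
Put $\xi=y|Z|/M$. Since $y\ge1$, we get $2^\xi\le C(1+\xi)\le2C\cdot2^{\xi/2}$. Thus $\xi\le2\log_2(2C)$, and the process stops within the stated bound. ∎

For the rest of this section we work on the binary network of Lemma 1 and its dual, with their common vector $\mu$.

An *instance* $(h,\delta,R)$ consists of a potential on one of these networks, a threshold, and a ratio $R\ge1$. Its *core* is the set of vertices that have positive charge or satisfy $h(v)>R\delta$.

Put $\gamma=1/(4(k+2))$ and $p=1/(20\cdot2^{k+1}|U|)$. All table values are stored with relative error at most $\gamma$.

> **Algorithm 1: BUILD$(h,\delta,R;j)$**, with parameter $y$
>
> *Requires:* the values of $h$ on the core are already stored.
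>
> 1. If $j=0$, return.
> 2. Set $\theta=\sqrt R\,\delta$. Obtain $Z$ from Lemma 3 with $\mathcal P=U$, and set $f=\nu_Z/\mu$.
> 3. Store $h$ on the set $\{v:f(v)h(v)>1\}$.
> 4. Store $f$ on the set $Z\cup\{v:f(v)>1/\delta\}$.
> 5. Call BUILD$(h,\theta,\sqrt R;j-1)$ on the same network.
> 6. Call BUILD$(f,1/\theta,\sqrt R;j-1)$ on the dual network.

Both recursive calls meet the requirement. The instance in line 5 has the same core as its parent, because $\sqrt R\,\theta=R\delta$.

For line 6, let $c(z)$ be the multiplicity of $z$ in $Z$. By (2), $f=K^*b^*$ with $b^*(z)=c(z)/(\mu(z)H(z))$. So $f$ is a potential on the dual network, with charge supported on $Z$. Since $\sqrt R/\theta=1/\delta$, line 4 stores exactly its core.

> **Algorithm 2: QUERY$(h,\delta,R;j;s)$**
>
> 1. If $s$ is in the core, return its stored value.
> 2. If $j=0$, set $\omega=2\ell R$. Use the guide that stops on the core with the stored values and passes elsewhere with weight $1/(R\delta)$.
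> 3. If $j>0$, set $\omega=14y$. Use the guide that labels $v$ as follows.
>    - (a) If $v$ is in the core or in the table from line 3 of BUILD, stop with the stored value.
>    - (b) Otherwise compute $\hat h=$ QUERY$(h,\theta,\sqrt R;j-1;v)$. If $\hat h\ge2\theta$, stop with value $\hat h$.
>    - (c) Otherwise compute $\hat f=$ QUERY$(f,1/\theta,\sqrt R;j-1;v)$, and pass with weight $(\hat f+1/\theta)/5$.
> 4. Return the result of ESTIMATE at $s$, with $A=R\delta$ and parameters $\omega,\gamma,p$.

Each pair consisting of a recursive instance and a vertex uses its own random coins. Its answer is cached until the PPR query ends.

> **Algorithm 3: DUAL-PPR**
>
> *Preprocessing.* Set $R=\max\{1,m/(S\delta)\}$. For each target $t$, store $h_t$ on the core of $(h_t,\delta,R)$. Then run BUILD$(h_t,\delta,R;k)$ with $y=y_t=\max\{1,m/(Sq(t))\}$.
>
> *Query $(s,t)$.* Use the guide that stops at $\bar t$ with value $1$ and passes at every other $v$ with weight $1/(2(\hat h(v)+\delta))$, where $\hat h(v)=$ QUERY$(h_t,\delta,R;k;v)$. Return the result of ESTIMATE at $s$, with $A=1$, width bound $10\ell$, accuracy $\epsilon/2$ and failure probability $1/20$.

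Theorem 1 follows from the next two propositions.

### 3.1 Storage and Running-time of DUAL-PPR

**Proposition 2.** DUAL-PPR meets the storage and time bounds of Theorem 1.

*Proof.* The network occupies $\tilde O(m)$ words, since its weights are determined by $\alpha$ and integer leaf counts.

By (3), each vertex $v$ has $h_t(v)>R\delta\ge m/S$ for at most $S/m$ targets. The top-level cores therefore have total size at most $n+|U|S/m=\tilde O(S)$.

Consider a call to BUILD with $j>0$ for target $t$. Since $f\le\nu_Z$, the inequalities (4) show that $\{fh>1\}$ and $\{f>1/\delta\}$ each have at most $\ell|Z|$ elements. Every ratio in the recursion is at most the top-level $R$, whose logarithm is $O(\Lambda)$. By Lemma 3, the call stores
$$\tilde O(m/y_t)\le\tilde O(Sq(t))$$
values. Each target has fewer than $2^k$ such calls. Summing over the targets gives storage $\tilde O(S)$.

The matrix $K$, the potentials and the greedy choices in Lemma 3 can all be computed in polynomial time.

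Let $T_j(R)$ bound the time of QUERY at level $j$. A guide call makes at most two recursive calls, so Lemma 2 gives
$$T_0(R)=\tilde O(R),\qquad T_j(R)=\tilde O(y_t)\,T_{j-1}(\sqrt R).$$
Hence $T_k(R)=\tilde O(y_t^kR^{1/2^k})$. The final call to ESTIMATE invokes QUERY $\tilde O(\epsilon^{-2})$ times. ∎

### 3.2 Accuracy of DUAL-PPR

**Proposition 3.** DUAL-PPR answers every pair $(s,t)$.

*Proof.* Because answers are cached, we may analyze the algorithm as if the answers at all vertices of all instances for $t$ were computed in advance, from level $0$ upward.

Call an answer at vertex $v$ of a level-$j$ instance $(h,\delta,R)$ *good* if its error is at most $(j+2)\gamma H(v)$. Note that $(j+2)\gamma\le1/4$. We claim that, given good answers at all lower levels, each level-$j$ answer is good with probability at least $1-p$.

Answers in the core are always good. For a vertex $s$ outside the core we have $H(s)\le R\delta$. By Lemma 2, it is enough to show that the guide is valid, has error at most $(j+1)\gamma$, and has width at most $\omega$.

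*Level $0$.* Outside the core we have $h\le R\delta$, so the guide is valid with error $\gamma$. By (1), its width is at most
$$2\sum_vK(s,v)\,R\delta/H(s)\le2\ell R.$$

*Level $j>0$.* Fix good answers at the lower levels. They determine the guide independently of the coins at level $j$.

Case (a) covers all charged vertices and has relative error at most $\gamma$.

If $v$ stops in case (b), then $h(v)\ge\theta$, since otherwise $\hat h<5\theta/4$. The error of $\hat h$ is therefore at most $(j+1)\gamma h(v)$.

If $v$ reaches case (c), then $h(v)<3\theta$, since otherwise $\hat h\ge9\theta/4$. Also $f(v)h(v)\le1$, because case (a) did not apply. As $\hat f$ is good,
$$\tfrac3{20}\big(f(v)+1/\theta\big)\le w(v)\le\tfrac14\big(f(v)+1/\theta\big).$$
The upper bound gives $w(v)h(v)\le(1+3)/4=1$, so the guide is valid. The lower bound, together with $\deg(v)\le2$ and $\mu(v)\ge1$, gives
$$\operatorname{wd}(s)\le14\sum_v\min\Big\{\mu(v),\frac{K(s,v)}{H(s)\,(f(v)+1/\theta)}\Big\}=14\,\omega_Z(s)\le14y.$$
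This proves the claim.

There are fewer than $2^{k+1}$ instances for $t$. By the choice of $p$, all their answers are good with probability at least $19/20$.

*The final step.* Assume all answers are good, and write $h=h_t$. Then $\hat h(v)+\delta$ lies between $\frac34(h(v)+\delta)$ and $\frac54(h(v)+\delta)$ for every $v$. So the guide in Algorithm 3 is valid with error zero. By (1), its width is at most
$$\frac5{H(s)}\sum_vK(s,v)\big(h(v)+\delta\big)\le10\ell.$$
With probability at least $19/20$, the output is within $(\epsilon/2)H(s)$ of $h_t(s)$. A union bound and (3) complete the proof. ∎

### 3.3 Choosing the Parameters

Taking $q$ uniform gives the same guarantee for all pairs.

**Corollary 1.** For fixed $k$ and $m\le S\le nm$, an index of size $\tilde O(S)$ answers every pair in time $\tilde O\big(\epsilon^{-2}(nm/S)^k(1+m/(S\delta))^{1/2^k}\big)$.

The case $k=0$ recovers the trade-off of [1]. When $S>n^2m\delta$, the case $k=1$ is faster by a factor $\sqrt{S/(n^2m\delta)}$, up to powers of $\Lambda$.

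**Corollary 2.** Fix $\alpha$, $\epsilon$, $c\ge1$ and $\tau\in(0,1]$, and let $k=\lceil\log_2(4c/\tau)\rceil$. For $\delta\ge n^{-c}$, an index of size $\tilde O(mn^{1-\tau/(2k)})$ answers every pair in time $O(n^\tau)$. The size is truly subquadratic whenever $m\le n^{1+\tau/(4k)}$.

*Proof.* Apply Corollary 1 with $nm/S=n^{\tau/(2k)}$. Since $m/(S\delta)\le n^c$, the time is $\tilde O(n^{\tau/2}\cdot n^{\tau/4})$. ∎

Taking $S=m$ and $q=\pi$ directs the storage to popular targets, for which backward search is most expensive.

**Corollary 3.** For fixed $k$, an index of size $\tilde O(m)$ answers every pair $(s,t)$ in time $\tilde O(\epsilon^{-2}\pi(t)^{-k}\delta^{-1/2^k})$.

For example, take a bounded-degree graph, $\delta=1/n$ and $\pi(t)=n^{-0.1}$. Balancing the backward cost $n\pi(t)/\epsilon_r$ against the forward cost $\epsilon_r/\delta$ gives the bound $n^{0.95}$ for bidirectional search. Corollary 3 with $k=3$ gives $\tilde O(n^{0.425})$.

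## 4 Further variants of DUAL-PPR

Subquadratic storage in Corollary 1 forces $nm/S>d$, so the recursion is most useful on sparse graphs. We now replace it by direct evaluation of $\nu_Z$. This is affordable when all targets draw their hubs from one small pool. In this section, storage is counted in addition to the adjacency lists of $G$.

### 4.1 Sharing Hubs among Targets

We use the layered network of Section 2.3, which can be traversed directly from $G$. It has $\tilde O(n)$ vertices. Set $\mu(v)=\max\{1,\deg(v)\}$ and $\theta=n+1$. Then $M=\tilde O(m)$ and $\mu(v)/\theta\le1$. The sampling argument below is of the kind used by Clarkson [12].

**Lemma 4.** Let $1\le y\le m$, and let $1\le P\le n$ be an integer. In expected polynomial time we can construct:

- a pool $\mathcal P$ of at most $P$ sources;
- for each target $t$, a multiset $Z_t$ of $\tilde O(m/y)$ elements of $\mathcal P$;
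- tables of total size $\tilde O(n^2m/(yP))$.

They have the following property. Write $\nu_t$ for $\nu_{Z_t}$, formed with the potential $h_t$. Every pair $(s,t)$ can be answered using $\tilde O(y/\epsilon^2)$ time and as many evaluations of any function $\tilde\nu_t$ satisfying
$$(\nu_t+1)/4\le\tilde\nu_t\le\nu_t+1.\tag{5}$$

*Proof.* Let $B=\tilde O(m/y)$ be the size bound of Lemma 3, rounded up. For a target $t$ and a multiset $Z$ of at most $B$ sources, let $\mathcal E(t,Z)$ be the set of sources $s$ with $\omega_Z(s)>y$. There are at most $(n+1)^{B+1}$ such sets.

Form $\mathcal P$ from $P$ independent uniform sources. A fixed set of more than $(n/P)(B+3)\ln(n+1)$ sources is missed with probability at most $(n+1)^{-(B+3)}$. So with probability at least $8/9$, every set $\mathcal E(t,Z)$ disjoint from $\mathcal P$ has size $\tilde O(nB/P)$.

Choose $Z_t$ by Lemma 3. Then $\mathcal E(t,Z_t)$ is disjoint from $\mathcal P$. We check the size bound for all $t$ and resample the pool if it fails.

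Store $h_t$, with relative error $\epsilon/4$, on
$$\{\bar t\}\cup\mathcal E(t,Z_t)\cup\{v:\nu_t(v)h_t(v)>1\}.$$
By (4), the last set has at most $\ell B$ elements. This gives the stated total size.

If $s$ is in the table, return its value. Otherwise use the guide that stops on the table and passes elsewhere with weight $w=\tilde\nu_t/2$. At pass vertices, $wh_t\le(\nu_th_t+h_t)/2\le1$. Moreover $w\ge(\nu_t+\mu/\theta)/8$, so $\operatorname{wd}(s)\le8\omega_{Z_t}(s)\le8y$. Now apply Lemma 2 with $A=1$, $\eta=\gamma=\epsilon/4$ and $p=1/10$, followed by (3). ∎

### 4.2 Dense Graphs

**Theorem 2.** An index of size $\tilde O(n^{5/4}m^{1/4})$, built in expected polynomial time and kept alongside the graph, answers every pair in worst-case time $\tilde O(\epsilon^{-2}\sqrt{nm})$.

*Proof.* Apply Lemma 4 with $y=\sqrt{nm}$ and $P=\lceil(nm)^{1/4}\rceil$. Its tables have size $\tilde O(n(nm)^{1/4})$.

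Also store the row $K(z,\cdot)$ for each $z\in\mathcal P$. For each $t$, store the elements $z$ of $Z_t$ with their coefficients $1/\max\{h_t(z),\delta\}$. Round the positive row entries and coefficients down to powers of two. These additions take $\tilde O(nP+nm/y)$ words, which is within the stated bound.

At query time, form the weighted sum of the $\tilde O(m/y)$ rows belonging to $Z_t$, and add one to each entry. This gives a vector satisfying (5) in time $\tilde O(nm/y)=\tilde O(\sqrt{nm})$. The search takes a further $\tilde O(y/\epsilon^2)$ time. ∎

### 4.3 Removing the Threshold

The values $\nu_t(v)$ are the entries of a matrix product with inner dimension at most $P$. We can therefore use the following result of Alman and Vassilevska Williams.

**Thin products** ([13, Theorem 3]). *Let $N\ge D^{18}$. An $N\times D$ and a $D\times N$ integer matrix, with entries of absolute value $N^{O(1)}$, can be preprocessed deterministically in $O(N^2/D^{0.063})$ time. Afterwards, any entry of their product can be computed deterministically in $O(D^{0.437})$ time.*

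**Theorem 3.** There is an absolute constant $c_0>0$ with the following property. For fixed $\alpha$ and $\epsilon$, every graph has an index of size $O(n^{2-c_0})$, kept alongside the graph. Given any pair $(s,t)$, a query takes $O(m/n^{c_0})$ time and, with probability at least $0.9$, returns $\hat\pi$ with $|\hat\pi-\pi_s(t)|\le\epsilon\,\pi_s(t)$.

The proof, in Appendix B, handles nearby pairs with Lemma 4 and thin products. It handles distant pairs with the first-hit decomposition of [1].

## Appendix A: Details of ESTIMATE

*Proof of Lemma 2.* Consider the scales $\lambda=2^i\delta$ for $i=\lceil\log_2(A/\delta)\rceil,\dots,0$, in decreasing order. There are at most $J$ of them.

At scale $\lambda$, make $O(\log(J/p))$ independent runs of WALK$(s,\kappa)$ with $\kappa=\gamma^2\lambda/(80\ell)$. Abort a run, with value zero, if it would scan more than $3200\,\omega\ell/\gamma^2$ arcs. Let $X_\lambda$ be the median. Return $X_\lambda$ at the first scale where $X_\lambda\ge\lambda$ or $\lambda=\delta$. The cost bound follows from the abort rule.

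Write $h=h(s)$ and $H=H(s)$. Call a scale *safe* if $\lambda\ge H/4$. At a safe scale, Proposition 1 bounds the expected number of scanned arcs by $320\,\omega\ell/\gamma^2$. A run is therefore aborted with probability at most $1/10$.

By Chebyshev's inequality, a run without the abort rule differs from its mean by more than $\sqrt{20\kappa\ell h}=\frac\gamma2\sqrt{\lambda h}$ with probability at most $1/10$. A Chernoff bound for the medians then shows that, with probability at least $1-p$, every safe scale satisfies
$$|X_\lambda-h|\le\eta h+\tfrac\gamma2\sqrt{\lambda h}.\tag{6}$$
Assume this event.

The procedure stops at a safe scale. The first scale is safe, and if $\delta$ is safe then all scales are. Otherwise $H=h$, and the smallest safe scale has $\lambda<h/2$. At that scale, (6) gives $X_\lambda\ge5h/8>\lambda$, so the procedure stops there or earlier.

It does not stop at a scale $\lambda>4H$. At such a scale $\lambda\ne\delta$, and (6) gives $X_\lambda\le5\lambda/16+\lambda/16<\lambda$.

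The stopping scale is thus safe and at most $4H$. By (6), the error is at most $(\eta+\gamma)H$. ∎

## Appendix B: Details of the Threshold-Free Index

*Proof of Theorem 3.* We first build an index for a positive threshold $\delta$ and then treat the remaining pairs.

**A positive threshold.** Apply Lemma 4 with $P=\lfloor n^{1/18}\rfloor$ and $y=m/P^{0.937}$. Its tables have size $\tilde O(n^2/P^{0.063})$.

Let $c_t(z)$ be the multiplicity of $z$ in $Z_t$, and put $a(t,z)=c_t(z)/\max\{h_t(z),\delta\}$. Then
$$\nu_t(v)=\sum_{z\in\mathcal P}a(t,z)K(z,v).$$
Each $a(t,z)$ is zero or at least one. Also $\sum_za(t,z)\le B/\delta$, where $B$ is the bound on $|Z_t|$ from the proof of Lemma 4. Set $C=\lceil2B/\delta\rceil$ and
$$\tilde\nu_t(v)=1+\frac1C\sum_{z\in\mathcal P}\lfloor a(t,z)\rfloor\,\lfloor CK(z,v)\rfloor.$$
The second term lies between $\nu_t(v)/2-1/2$ and $\nu_t(v)$, so (5) holds.

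The network is acyclic, so $K(z,v)$ is a visiting probability and is at most one. All integers in the sum therefore have $O(\Lambda)$ bits. Splitting them into binary digits reduces the sum to $O(\Lambda^2)$ products of $0/1$ matrices.

Pad these matrices with zeros and apply the thin-product theorem with $N=|U|\ge n$ and $D=P$. The space of each structure is bounded by its preprocessing time. We can now evaluate $\tilde\nu_t(v)$ in time $\tilde O(P^{0.437})$.

Hence, for an absolute constant $\sigma\ge1$, we have an index for threshold $\delta$ with
$$\text{size }O\big(\Lambda^\sigma n^{2-0.0035}\big)\qquad\text{and query time }O\big(\Lambda^\sigma\epsilon^{-2}m/n^{1/36}\big).\tag{7}$$

**Separating near and far pairs.** Put $\beta=0.001/\sigma$, $r=\lceil n^\beta\rceil$ and $\delta=\frac\alpha4(2n)^{-r}$. For fixed $\alpha$ and $\epsilon$, we have $\Lambda=O(r\log n)$.

If $t$ can be reached from $s$ in at most $r$ steps, then $\pi_s(t)\ge4\delta$. Call the pair *far* otherwise.

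Query the index above, and suppose its answer $\hat\pi$ is accurate. If $\hat\pi\ge2\delta$, then $\pi_s(t)\ge\delta$. The answer has relative error at most $\epsilon$, and we return it. If $\hat\pi<2\delta$, then $\pi_s(t)<4\delta$, so the pair is far.

**Far pairs.** Following the sampling idea of [14], form a set $F$ from $\lceil(n/r)\ln(4n^2/\epsilon)\rceil$ independent uniform nodes. Every walk joining a far pair visits more than $r$ distinct nodes. It therefore avoids $F$ with probability at most $\epsilon/(4n^2)$.

By Markov's inequality and a union bound, the following holds with probability at least $1/2$: for every far pair, the walks avoiding $F$ contribute at most $(\epsilon/2)\pi_s(t)$ to its score. Fix such a set $F$. The property can be checked by solving linear systems.

Let $\phi(s,u)$ be the probability that the discounted walk from $s$ first meets $F$ at $u$. The walk length is memoryless, so the walks meeting $F$ contribute exactly
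$$\sum_{u\in F}\phi(s,u)\,\pi_u(t).$$
Store all $2n|F|$ factors with relative error $\epsilon/8$. For a far pair, return this sum. It has relative error at most $\epsilon$, and it is zero when $\pi_s(t)=0$.

This part uses $O(n^{2-\beta}\log n)$ words and $O(n^{1-\beta}\log n)$ query time. In (7), we have $\Lambda^\sigma=O(n^{0.001}\log^\sigma n)$. Since $m\ge n$, both parts satisfy the theorem with $c_0=\beta/2$. ∎
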